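# Instance-Optimal Matrix Completion via Stability Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, So and Ye reconstruct a low-rank matrix by reading random columns until they span, and they exhibit a matrix for which this is far cheaper than reading random entries. We ask how the two kinds of sampling compare on an *arbitrary* matrix. Let $q(A)$ be the least rate at which random sets of rows and of columns of an $n\times n$ matrix $A$ retain its rank with high probability. We show that $q(A)$ determines, up to an absolute constant, the number of random entries needed to reconstruct $A$. A single decoder recovers every matrix from entries sampled at rate at least $2q(A)$, while below rate $q(A)/8$ no decoder recovers all equally stable matrices near $A$. Nothing is assumed about rank, coherence or genericity. Rank minimization does *not* attain this bound. We construct highly stable, incoherent matrices of rank $r$ that can be recovered from $O(nr)$ random entries, although $\Omega(nr\sqrt{\log r})$ random entries still admit a completion of rank at most $2r/3$. The loss of rank minimization is never more than $O(\log n)$. Finally, choosing the most stable completion attains the optimal order whenever $q(A)=O(1/\log n)$. All the results are information-theoretic.

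**MSC2020 Subject Classification:** 15A83, 60C05, 94A20

## 1 Introduction

How many entries of a matrix must be seen before the others can be deduced? An $n\times n$ matrix of rank $r$ has $\Delta=r(2n-r)$ degrees of freedom, but the answer also depends on the matrix and on how the entries are chosen. Consider the following two models:

- **Entry Sampling.** Each entry is revealed independently with probability $p$. This is the usual model for data that arrive passively, such as ratings in a recommendation system.
- **Line Sampling.** Entire rows or columns, which we call *lines*, are chosen at random and revealed. This is natural when one controls the measurements, as when a host in a network probes all the other hosts.

Zhu, So and Ye [20] call a matrix *$k$-stable* if $k$ is the largest number such that deleting any $k$ columns preserves the rank. Their randomized basis pursuit (RBP) algorithm reads random columns until they span, and then reads $r$ suitable rows. It inspects $O(n^2r\log n/(k+1))$ entries. To motivate line sampling, they note that a matrix with one non-zero row can be highly stable and yet require $\Theta(n^2)$ random entries.

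However, that matrix also defeats RBP once it is transposed. This suggests the following questions. Is entry sampling ever much more expensive than the worse of row sampling and column sampling? If not, can one recover the matrix simply by taking the completion of least rank? We show that both answers are no.

### 1.1 Related Work

Most guarantees for entry sampling are stated in terms of the coherence $\mu$ of Candès and Recht [2]. Yan et al. [19] recently proved that nuclear norm minimization succeeds with $O(\mu nr\log n)$ entries; see also [8]. This matches the lower bound of Candès and Tao [3] for the *worst* matrix of a given coherence, but it can be far from the truth for a particular matrix. Kelner et al. [10] use $nr^{1+o(1)}$ entries, up to polylogarithmic factors, under a regularity assumption that is a quantitative form of $\Omega(n)$-stability on both sides.

A second line of work asks when a *generic* matrix is the only completion of its rank [11, 14, 17]. A third develops adaptive sampling [1, 12, 15]; the sparsity numbers of [15] are equivalent to the row and column stabilities. We are not aware of an earlier result that determines the sampling complexity of every matrix up to a constant, or that separates it from the sampling complexity of rank minimization.

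Our proofs borrow several ideas. They are the zero-pattern argument of Rónyai, Babai and Ganapathy [16], the description of a low-rank matrix by sparse bases [6], double sampling [18], and the effect of correlation on submodular functions [13]. Our counterexample combines greedy coloring of random graphs [7] with the observation that good codes can come from non-rigid matrices [4].

### 1.2 Our Contribution

We introduce an average-case form of stability, the *spanning rate* $q(A)$, and make three contributions.

1. We show that the entry sampling rate needed for $A$ lies between $q(A)/8$ and $2q(A)$ (Theorems 1 and 2). The upper bound says that random rows and columns can be replaced by the *same expected number* of independent entries.

2. We show that rank minimization can need $\Omega(\sqrt{\log n})$ times more entries than necessary (Theorem 3). This happens for a multiple of an orthogonal projection with coherence at most $4/3$ and stability at least $n/4$. On the other hand, rate $O(q(A)\log n)$ always suffices for it (Theorem 4).

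3. We show that the completion of least spanning rate equals $A$ once the rate is a large multiple of $q(A)+q(A)^2\log n$ (Theorem 5). This rule needs no parameters, not even the rank.

Unlike [10, 19, 20], we make no claim about running time.

### 1.3 Outline of the Paper

Section 2 introduces the spanning rate and proves the lower bound. Section 3 compares entry sampling with line sampling. Sections 4 and 5 analyze rank minimization and stability maximization, respectively. Section 6 lists the remaining questions.

## 2 The Spanning Rate of a Matrix

All matrices are real, and $n\ge2$. A *$p$-random* set contains each element independently with probability $p$. The sample $\Omega$ is a $p$-random subset of $[n]^2$, and a *completion* is a matrix $X$ with $X_\Omega=A_\Omega$. A *decoder* maps $(\Omega,A_\Omega)$ to a possibly random guess for $A$. We write $A_{IJ}$ for a sub-matrix, with $*$ standing for all indices. A set of rows or columns *spans* $A$ if it has the same rank as $A$.

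**Definition 1.** *Let $\phi_A(q)$ be the probability that a $q$-random set of columns does not span $A$, and put $\eta_A(q)=\max\{\phi_A(q),\phi_{A^T}(q)\}$. The* spanning rate *of $A$ is*
$$q(A)=\min\{q\in[0,1]:\eta_A(q)\le n^{-8}\}.$$

Thus a small spanning rate means that the rank survives the deletion of most lines at random. Note that $\phi_A(q)$ is the probability that the number of distinct columns read by RBP exceeds an independent $\mathrm{Binomial}(n,q)$ variable. Hence, up to a constant factor and an additive $O(n\log n)$, the quantity $q(A)n^2$ is the high-probability cost of RBP on the worse of $A$ and $A^T$.

**Example 1.** If $A$ has exactly one non-zero row, then $q(A)=1-n^{-8}$.

**Example 2.** If $A$ is generic of rank $r\ge1$, then any $r$ rows or columns span it. Hence $q(A)=\Theta((r+\log n)/n)$, and $q(A)=(1+o(1))r/n$ when $r/\log n\to\infty$.

**Example 3.** If $A$ is block diagonal with $r$ equal all-ones blocks, then $q(A)=\Theta(\min\{1,r\log n/n\})$.

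### 2.1 Relation to Stability and Coherence

Recall that $A$ has coherence at most $\mu$ if the orthogonal projections onto its row and column spaces have diagonal entries at most $\mu r/n$. The following estimates use standard arguments (cf. [9, 20]).

**Proposition 1.** *Let $A$ have rank $r\ge1$, row and column stability at least $k$, and coherence at most $\mu$. Then*
$$q(A)\le\min\left\{\frac{2r+16\ln n}{k+1},\ \frac{9\mu r\ln n}{n}\right\}.$$

**Proof.** By symmetry it suffices to consider columns. Let them arrive at independent exponential times of mean one. Each has arrived by time $q$ with probability at most $q$.

Until the arrived columns span $A$, at least $k+1$ columns lie outside their span. The spanning time is therefore dominated by a sum of $r$ independent exponentials of rate $k+1$. Markov's inequality for its exponential moment gives $\phi_A(q)\le2^re^{-(k+1)q/2}$.

Next, suppose that the arrived columns have rank $r-j$. The vectors of the row space that vanish on them form a space of dimension $j$. The projection onto this space has trace $j$ and diagonal entries at most $\mu r/n$. So at least $jn/(\mu r)$ columns lie outside the current span. The expected value of $j$ thus decays at rate at least $n/(\mu r)$, whence $\phi_A(q)\le re^{-qn/(\mu r)}$. $\square$

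### 2.2 Necessity of the Spanning Rate

A decoder can always guess one particular matrix, so a lower bound for $A$ must involve other matrices. It suffices to use arbitrarily close ones that are at least as stable.

**Theorem 1.** *Let $p<q(A)/8$. For every decoder and every neighborhood of $A$, there is a matrix $A'$ in that neighborhood, with the same rank as $A$ and with $q(A')\le q(A)$, on which the decoder fails with probability at least $0.3$.*

**Proof.** Taking the union of eight independent $p$-random sets shows that $\eta_A(p)^8\ge\eta_A(8p)>n^{-8}$. By symmetry, assume that $\phi_A(p)>1/n$. Then, with probability at least $1-1/e$, there is a row whose sampled columns do not span $A$.

For each non-spanning set $J$ of columns, fix a non-zero vector $v_J$ in the row space that vanishes on $J$. Put
$$A'=A+\epsilon\sum_{i,J}t_{iJ}\,e_iv_J^T,$$
where the $t_{iJ}$ are independent uniform bits. The rows of $A'$ lie in the row space of $A$, and for small $\epsilon>0$ every non-zero minor of $A$ remains non-zero. Hence $A'$ has the same rank as $A$, and $q(A')\le q(A)$.

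If the sampled set $J$ of row $i$ does not span, then flipping $t_{iJ}$ changes $A'$ but not $A'_\Omega$. The average failure probability is therefore at least $(1-1/e)/2>0.3$. $\square$

### 2.3 Three Algebraic Facts

We call $M^-$ a *generalized inverse* of $M$ if $MM^-M=M$. The following facts are known; part (c) is the argument of [16].

**Proposition 2.**

*(a) If the rows $B$ and the columns $B'$ both span $X$, then $K=X_{BB'}$ has the same rank as $X$, and $X=X_{*B'}K^-X_{B*}$ for every generalized inverse $K^-$.*

*(b) Given finitely many matrices $M$ of the same size and rank $\rho$, there are fixed matrices $G_1,G_2$ such that, for each of them, $G_2MG_1$ is invertible of order $\rho$ and $G_1(G_2MG_1)^{-1}G_2$ is a generalized inverse.*

*(c) Let $(f_e)$ be finitely many polynomials. Let $x_1,\ldots,x_t$ be points for which the sets $S_a=\{e:f_e(x_a)\ne0\}$ are distinct and have the same size. Then the $t$ polynomials $\prod_{e\in S_a}f_e$ are linearly independent.*

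**Proof.** For (a), take a full-rank factorization $X=FH$. Then $F_{B*}$ is injective and $H_{*B'}$ is surjective, so $KK^-K=K$ gives $H_{*B'}K^-F_{B*}=I$. For (b), take full-rank factorizations $M=FH$. Generic $G_1,G_2$ make all the matrices $G_2F$ and $HG_1$ invertible, and the claim follows by substitution. For (c), the $a$-th product is non-zero at $x_b$ iff $S_a\subseteq S_b$, that is, iff $a=b$. $\square$

## 3 From Line Sampling to Entry Sampling

A $q$-random set of rows and an independent $q$-random set of columns together reveal each entry with probability $2q-q^2$. By Proposition 2(a), they allow us to reconstruct $A$ except with probability $2\eta_A(q)$. We now show that independent entries at the same rate do nearly as well.

**Theorem 2.** *Let $q\in[0,1]$ and $p=2q-q^2$. There is a decoder, depending only on $n$ and $p$, whose failure probability on every $A\in\mathbb R^{n\times n}$ is at most*
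$$30n^6\left(\eta_A(q)+e^{-n^2}\right).$$
*In particular, it recovers every $A$ with $2q(A)\le p$ with probability $1-O(n^{-2})$.*

We shall apply one comparison argument twice, first to a dimension and then to a truncated entropy. Let $\mathcal T_A$ be the space of matrices that map the kernel of $A$ into the column space of $A$. This is the tangent space at $A$ to the matrices of the same rank. For $R\subseteq[n]^2$, define
$$c_A(R)=\dim\{E\in\mathcal T_A:E_R=0\}.$$

**Proposition 3.**

*(a) If $R$ contains a spanning set of rows and a spanning set of columns of $A$, then $c_A(R)=0$.*

*(b) For all $R$ and $y\in\mathbb R^R$, the list $\mathcal L(R,y)=\{X:X_R=y,\ c_X(R)=0\}$ has at most $4^{n^2}$ members.*

**Proof.** For (a), let $E\in\mathcal T_A$ vanish on $R$. If $Ax=0$, then $Ex$ lies in the column space and vanishes on a spanning set of rows, so $Ex=0$. Thus the rows of $E$ lie in the row space of $A$. They vanish on a spanning set of columns, so $E=0$.

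For (b), fix one of the $2^n$ sets $J\subseteq[n]$, and consider the members of the list that have column basis $J$. Write them as $X=FH$ with $H_{*J}=I$. The conditions $(FH)_R=y$ are equations of degree at most two in $N=|J|(2n-|J|)\le n^2$ unknowns.

The differential of $(F,H)\mapsto FH$ is injective on these unknowns and takes values in $\mathcal T_X$. Hence $c_X(R)=0$ implies that the Jacobian of the system has full column rank. Any finite set of such solutions consists of non-singular solutions of $N$ generic linear combinations of the equations. By Bézout's theorem, there are at most $2^N$ of them. $\square$

**Proof of Theorem 2.** Put $d=n^2$. We first let $A$ be drawn from a finitely supported prior $\pi$, and put $\bar\eta=2\,\mathbb E\,\eta_A(q)$.

*Step 1: Splitting the coins.* Give each of the $2n$ lines a coin that reveals the line with probability $q$, and let $\Omega_0$ be the revealed set. Repeatedly take a coin that controls a set $P\cup\{e\}$, where $P\ne\emptyset$ and $e\notin P$, and replace it by independent coins for $P$ and for $e$. This gives random sets $\Omega_0,\ldots,\Omega_\tau$ with $\tau\le2d$. At the end each entry has two private coins, so $\Omega_\tau$ is $p$-random.

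In step $t$, let $R$ be the set revealed by the other coins. For any set function $f$, direct expansion gives
$$\mathbb Ef(\Omega_t)-\mathbb Ef(\Omega_{t+1})=q(1-q)\,\mathbb E\,Df, \tag{1}$$
where
$$Df=f(R)+f(R\cup P\cup\{e\})-f(R\cup P)-f(R\cup\{e\}).$$

*Step 2: Dimension.* The function $\dim\mathcal T_A-c_A$ is the rank function of a family of linear functionals. It is therefore submodular, and $Dc_A\ge0$. By (1) and Proposition 3(a), for every $t$ we have
$$\Pr(c_A(\Omega_t)>0)\le\mathbb E\,c_A(\Omega_0)\le d\bar\eta. \tag{2}$$
The coin being split reveals nothing with probability $1-q$. So we also have $(1-q)\Pr(c_A(R)>0)\le d\bar\eta$.

*Step 3: Entropy.* For $U\subseteq[n]^2$, let $\pi(A_U)$ be the prior mass of the matrices that agree with $A$ on $U$. Define
$$g(U)=\ln\frac{\pi(A_U)}{\pi(A)},\qquad \tilde g(U)=\min\{g(U),3d\}.$$
Both functions are non-negative and non-increasing in $U$, and $e^{-g(U)}$ is the posterior probability of the true matrix. For fixed $R$,
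$$\mathbb E\,e^{-Dg}=\sum_y\frac{\pi(y_{R\cup P})\,\pi(y_{R\cup\{e\}})}{\pi(y_R)}\le\sum_{y_R}\pi(y_R)=1,$$
where $y$ ranges over the possible values of $A$ on $R\cup P\cup\{e\}$.

Let $\mathcal G$ be the event that $g(R)\le3d$. On $\mathcal G$ we have $D\tilde g=Dg\ge1-e^{-Dg}$, and outside $\mathcal G$ we have $D\tilde g\ge-3d$. Hence
$$\mathbb E\,D\tilde g\ge\Pr(\mathcal G)-1-3d\Pr(\mathcal G^c)\ge-4d\Pr(\mathcal G^c).$$
By Proposition 3(b), the members of $\mathcal L(R,A_R)$ with posterior probability below $e^{-3d}$ have total posterior probability at most $4^de^{-3d}\le e^{-d}$. Thus $\Pr(\mathcal G^c)\le\Pr(c_A(R)>0)+e^{-d}$. By (1) and Step 2,
$$\mathbb E\,\tilde g(\Omega_{t+1})\le\mathbb E\,\tilde g(\Omega_t)+4d\,(d\bar\eta+e^{-d}). \tag{3}$$

To bound the initial term, condition on the chosen lines and their values. Let $\epsilon$ be the posterior probability that the formula of Proposition 2(a) does not return $A$. The conditional mean of $\tilde g(\Omega_0)$ is at most
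$$3d\epsilon+(1-\epsilon)\ln\frac1{1-\epsilon}\le4d\epsilon.$$
It follows that $\mathbb E\,\tilde g(\Omega_0)\le4d\bar\eta$.

Now consider the decoder that draws a matrix from the posterior, outputs it if it belongs to $\mathcal L(\Omega,A_\Omega)$, and abstains otherwise. Since $1-e^{-g}\le\tilde g$, inequalities (2) and (3) bound its average failure probability by
$$d\bar\eta+4d\bar\eta+8d^2(d\bar\eta+e^{-d})\le\mathbb E\left[30d^3(\eta_A(q)+e^{-d})\right]. \tag{4}$$

*Step 4: Removing the prior.* Consider the decoders that assign to each $(R,y)$ a probability distribution on the finite set $\mathcal L(R,y)\cup\{\text{abstain}\}$. They form a product of simplices, which is compact by Tychonoff's theorem. The failure probability on a given $A$ is an affine function of finitely many coordinates.

Since (4) holds for every finitely supported prior, the minimax theorem gives, for each finite set of matrices, a decoder that meets the claimed bound on all of them. Each such requirement is closed. By compactness, one decoder meets them all.

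Finally, $2q(A)\le p$ implies $q\ge q(A)$, and hence $\eta_A(q)\le n^{-8}$. $\square$

**Remarks.**

1. Theorems 1 and 2 determine the required rate for every matrix within a factor of $16$. In Example 2 with $r/\log n\to\infty$, Theorem 2 uses $(1+o(1))\Delta$ entries, which is the number of degrees of freedom.
2. The proof is non-constructive. We next examine two explicit decoders.

## 4 The Rank Minimization (RM) Decoder

Nuclear norm minimization was introduced as a tractable substitute for the following rule.

**Rank Minimization (RM) Decoder**

*Input:* A set $\Omega$ and the values $A_\Omega$.

*Output:* A completion of least rank.

### 4.1 Suboptimality of the RM Decoder

**Theorem 3.** *Let $n=zb$ be sufficiently large, where $z,b$ are integers, $4$ divides $z$, and $(\ln n)^8\le z\le n/\ln n$. Put $r=3z/4$. There is an $n\times n$ matrix $A$ of rank $r$ such that:*

1. *$A$ is a multiple of an orthogonal projection, its coherence is at most $4/3$, its row and column stabilities are at least $n/4$, and $q(A)\le9r/n$;*
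2. *if $p\le r\sqrt{\ln r}/(10n)$, then with probability $1-O(n^{-2})$ there is a completion of rank at most $2r/3$.*

By Theorem 2, this matrix can be recovered at rate $18r/n$. The RM decoder therefore loses a factor $\Omega(\sqrt{\log r})$, which is $\Omega(\sqrt{\log n})$ when $z=\sqrt n$.

The proof rests on the fact that the sample of a sparse matrix can be fitted with small rank.

**Proposition 4.** *Let $n,z,b$ be as in Theorem 3. Let $Z$ be an $n\times n$ matrix with at most $b$ non-zero entries in each line, and let $p\le\sqrt{\ln z}/(10b)$. With probability $1-O(n^{-2})$, some matrix $Z'$ of rank at most $z/4$ satisfies $Z'_\Omega=Z_\Omega$.*

**Proof.** The conclusion is inherited by subsets of $\Omega$. We may therefore assume that $p=t/b$, where $t=\sqrt{\ln z}/10$. Note that $p\le1/2$.

Call a position *marked* if it lies in $\Omega$ and $Z$ is non-zero there. Say that distinct marked positions $(i,j)$ and $(i',j')$ *clash* if $(i,j')\in\Omega$ or $(i',j)\in\Omega$. In particular, marked positions on a common line clash.

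Given a clash-free set of marked positions, put $x_i=Z_{ij}$ and $y_j=1$ for each member $(i,j)$, and set the other coordinates to zero. The matrix $xy^T$ agrees with $Z$ on this set and vanishes on the rest of $\Omega$. So it suffices to partition the marked positions into at most $z/4$ clash-free sets.

First expose $\Omega$ on the support of $Z$. A given line has more than $\ln n$ marked positions with probability at most $(et/\ln n)^{\ln n}\le n^{-3}$. Together with the Chernoff bound, this shows that with probability $1-O(n^{-2})$ there are at most $2nt$ marked positions, and at most $\ln n$ in each line. Condition on such an outcome. Greedy coloring divides the marked positions into at most $2\ln^2n$ classes, so that no two members of a class clash through a marked position. Members of one class then lie in distinct rows and columns.

Fix a class of size $s$. Take $\lceil s/\ell+4\sqrt z\ln n\rceil$ bins, each of capacity
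$$\ell=\left\lceil\frac{\ln z}{8p}\right\rceil.$$
Insert the members one at a time, each into a non-full bin where it causes no clash. At least $4\sqrt z\ln n$ bins are non-full at every stage.

Whether a bin accepts a new member depends on at most $2(\ell-1)$ positions. Those in the support of $Z$ are known to be outside $\Omega$. The others have not yet been examined for this class, and they are different for different bins. Hence the non-full bins accept independently, each with probability at least
$$(1-p)^{2(\ell-1)}\ge e^{-4p(\ell-1)}\ge z^{-1/2}.$$
An insertion therefore fails with probability at most $n^{-4}$. By a union bound, all insertions in all classes succeed with probability at least $1-n^{-2}$. The total number of bins is at most
$$\frac{2nt}{\ell}+O(\sqrt z\ln^3n)\le\frac{16zt^2}{\ln z}+O\left(\frac z{\ln n}\right)=(0.16+o(1))z\le\frac z4.\qquad\square$$

**Proof of Theorem 3.** Let $V\subset\mathbb R^z$ consist of the value vectors of the polynomials of degree less than $r$ at $z$ distinct points. Let $\Pi$ be the orthogonal projection onto $V$, let $E$ be the $b\times b$ all-ones matrix, and put
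$$A=\Pi\otimes E.$$
Then $A/b$ is an orthogonal projection of rank $r$ with diagonal entries at most $1/b$. Its coherence is thus at most $n/(rb)=4/3$.

A non-zero vector of $V$ has more than $z/4$ non-zero coordinates. So a non-zero vector in the row or column space of $A$ has more than $n/4$, which gives the stability bound. Proposition 1 then yields $q(A)\le(8r+64\ln n)/n\le9r/n$.

For the second claim, write
$$A=(\Pi-I_z)\otimes E+Z,\qquad Z=I_z\otimes E.$$
The first term has rank $z/4$. Proposition 4 lets us replace $Z$ by a matrix of rank at most $z/4$ without changing the sampled entries. The result is a completion of rank at most $z/2=2r/3$. $\square$

This failure is global. By (2), already at rate $18r/n$ we have $c_A(\Omega)=0$ with high probability, so $A$ is isolated among the completions of rank at most $r$.

### 4.2 Sampling Complexity of the RM Decoder

We next show that the loss is at most logarithmic.

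**Theorem 4.** *There is an absolute constant $C$ such that the following holds. If $A$ has rank $r$ and $p\ge Cq(A)\ln n$, then with probability at least $1-n^{-2}$, it is the only completion of rank at most $r$.*

We use Edmonds' theorem [5]: for an integer $\beta\ge1$, a finite family of vectors contains $\beta$ disjoint bases of its span iff deleting any $t$ members lowers the rank by at most $t/\beta$.

**Proof.** We may assume that $A\ne0$ and that $q=q(A)\le1/4$. Put $\beta=\lfloor1/(2q)\rfloor\ge1/(4q)$.

If deleting $t$ rows lowers the rank of $A$ by $j$, then every spanning set contains at least $j$ of those rows. Taking expectations for a $q$-random set gives $qt\ge j/2$. So the rows of $A$ contain $\beta$ disjoint bases, and likewise the columns. Fix such bases.

*Step 1: Passing to a sub-matrix.* Let $X\ne A$ have rank at most $r$. Choose $I,J$ to minimize
$$\beta\operatorname{rank}(X_{IJ})+s,\qquad\text{where }s=2n-|I|-|J|.$$
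By minimality and Edmonds' theorem, $X_{IJ}$ has $\beta$ disjoint row bases and $\beta$ disjoint column bases. Comparison with the full matrix gives $s\le\beta j$, where $j=r-\operatorname{rank}(X_{IJ})$. Let $S$ be the set of positions in $I\times J$ where $X$ and $A$ differ, and put $W=|S|$.

If the rows $B$ and the columns $B'$ span $A$, then $A_{BB'}$ has rank $r$, whence
$$j\le|B\setminus I|+|B'\setminus J|+|S\cap(B\times B')|.$$
For independent $q$-random sets $B,B'$, this gives $(1-2n^{-8})j\le qs+q^2W\le j/2+q^2W$. Hence $j\le4q^2W$ and $s\le2qW$.

We also have $W\ge\beta$. For $j\ge1$ this follows from $j\le4q^2W$. If $j=0$, then $s=0$. In that case $W<\beta$ would mean that the rows and columns avoiding $S$ span both $A$ and $X$, and Proposition 2(a) would give $X=A$.

*Step 2: Counting the sets $S$.* Call a row *clean* if it belongs to $I$ and avoids $S$. At most $2W$ rows are unclean, so one of the fixed row bases of $A$ has at most $2W/\beta$ unclean rows. Remove these, and add at most as many clean rows so as to span all the clean rows of $A$. Some row basis of $X_{IJ}$ contains at most $W/\beta$ positions of $S$; add its unclean rows as well.

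The resulting set $B\subseteq I$ spans $X_{IJ}$ and contains at most $W/\beta$ positions of $S$. Construct a set of columns $B'\subseteq J$ in the same way.

Since $qW\ge1/4$, there are $n^{O(qW)}$ choices for $I,J,B,B'$, the rank of $X_{IJ}$, and the positions of $S$ in the chosen lines. Fix these data, and choose one $X$ for each set $S$ that occurs. Regard the at most $2W/\beta$ altered entries in the chosen lines as variables. By Proposition 2(a) and (b), the entries of $X_{IJ}-A_{IJ}$ are, up to a common non-zero factor, fixed polynomials of degree at most $n+1$ in these variables. By Proposition 2(c), at most $((n+1)W+1)^{2W/\beta}$ sets $S$ occur.

Thus there are $n^{O(qW)}$ possible sets $S$ of size $W$ in all. If $X$ is a completion, then $\Omega$ avoids $S$. The failure probability is therefore at most
$$\sum_{W=\beta}^{n^2}n^{O(qW)}e^{-pW},$$
which is at most $n^{-2}$ for large $C$. $\square$

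## 5 The Stability Maximization (SM) Decoder

We now replace the rank by the spanning rate. Since the spanning rate takes finitely many values, the following rule is well defined.

**Stability Maximization (SM) Decoder**

*Input:* A set $\Omega$ and the values $A_\Omega$.

*Output:* A completion $X$ that minimizes $q(X)$.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds. Let $q(A)\le q$ and $p\ge C(q+q^2\ln n)$. With probability at least $1-n^{-2}$, the matrix $A$ is the only completion, of any rank, with spanning rate at most $q$. In that event the SM decoder returns $A$.*

The logarithm in Theorem 4 was the cost of naming the altered entries in a spanning set of lines. For a stable competitor, we need to name only those where the chosen rows and columns intersect. Write $S_X$ for the set of positions where $X$ and $A$ differ.

**Proposition 5.** *Let $q\le1/2$, let $qW\ge\ln n$, and let $G\subseteq[n]^2$. For each $T\le n^2$, the number of $T$-element sets of the form $G\cap S_X$, where $q(X)\le q$ and $|S_X|=W$, is at most*
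$$2^{T/2}\exp\left(C_1(q+q^2\ln n)W\right),$$
*where $C_1$ is an absolute constant.*

**Proof.** Choose one $X$ for each such set, and let $\mathcal F$ be the resulting finite family. Put $u=32q^2W$ and $v=32qW$.

*Step 1: A common frame.* Let $B$ and $B'$ be independent $2q$-random sets of rows and columns. Given these, let $\Gamma\subseteq B\times[n]$ and $\Gamma'\subseteq[n]\times B'$ be independent $\frac12$-random sets. Write $K=X_{BB'}$. We say that $(B,B',\Gamma,\Gamma')$ *suits* $X$ if:

1. $B$ and $B'$ span $X$, and $|S_X\cap(B\times B')|\le u$;
2. $X$ agrees with $A$ on $\Gamma\cup\Gamma'$;
3. $c+c'\le v$. Here $c$ is the dimension of the space of $B\times[n]$ matrices that vanish on $\Gamma$ and have all their columns in the column space of $K$. The number $c'$ is defined symmetrically from $\Gamma'$ and the row space of $K$.

Fix $X\in\mathcal F$, and put $w=|S_X\cap(B\times[n])|+|S_X\cap([n]\times B')|$. Then $\mathbb Ew=v/8$ and $\mathbb E|S_X\cap(B\times B')|=u/8$. Each column of $\Gamma$ selects a $q$-random set of rows, and each row of $\Gamma'$ selects a $q$-random set of columns. Hence, with probability at least $1-\frac14-2n^{-7}\ge\frac12$, all these $2n$ sets span $X$, condition 1 holds, and $w\le v$.

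On this event $c=c'=0$. Removing a position from $\Gamma$ or $\Gamma'$ increases $c+c'$ by at most one, so $(B,B',\Gamma\setminus S_X,\Gamma'\setminus S_X)$ suits $X$.

Given $B$ and $B'$, the pair $(\Gamma\setminus S_X,\Gamma'\setminus S_X)$ is distributed as $(\Gamma,\Gamma')$ conditioned on avoiding $S_X$. The conditioning event has probability $2^{-w}$. So the original quadruple suits $X$ with probability at least $2^{-v-1}$. By averaging, some quadruple suits at least this fraction of $\mathcal F$.

Fix that quadruple. Classify the matrices it suits by the set $S_X\cap(B\times B')$, the rank $\rho$, and the numbers $c,c'$. The largest class $\mathcal F'$ satisfies
$$|\mathcal F|\le2^{v+1}(n^2+1)^{u+3}\,|\mathcal F'|. \tag{5}$$

*Step 2: Parametrization.* For $X\in\mathcal F'$, let $\theta$ list the at most $u$ altered entries of $K$. Since $B'$ spans $X$, we have $X_{B*}=KY$ for some $Y$. By condition 2, this $Y$ solves the linear system $(KY)_\Gamma=A_\Gamma$. Write the system as $MY=a$, regarding $Y$ as a vector. The matrix $M$ is affine in $\theta$, and it has rank $\rho n-c$ throughout $\mathcal F'$.

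Choose $M^-$ by Proposition 2(b). The solutions of the system are
$$Y=M^-a+(I-M^-M)\xi.$$
As $\xi$ varies, $KY$ ranges over an affine space of dimension $c$. Since $\mathcal F'$ is finite, we can restrict $\xi$ to one generic $c$-dimensional subspace without shrinking any of these affine spaces. Let $\zeta\in\mathbb R^c$ be coordinates on that subspace.

We obtain a function $Y(\theta,\zeta)$ that is affine in $\zeta$ and rational in $\theta$. Its numerators and its common denominator $\det(G_2MG_1)$ have degree at most $n^2$ in $\theta$. For each $X\in\mathcal F'$, some $\zeta$ gives $X_{B*}=KY(\theta,\zeta)$. Symmetrically, $X_{*B'}=L(\theta,\zeta')K$ for some $\zeta'\in\mathbb R^{c'}$. Proposition 2(a) now yields
$$X=L(\theta,\zeta')\,K(\theta)\,Y(\theta,\zeta).$$

*Step 3: Counting.* Clear the denominators in $LKY-A$. For each $e\in G$ we obtain a polynomial $f_e$ of degree at most $3n^2$ in $\theta$ and at most two in $(\zeta,\zeta')$. At the parameters of $X\in\mathcal F'$, it is non-zero iff $e\in S_X$.

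A product of $T$ such polynomials has degree at most $3n^4$ in $\theta$ and at most $2T$ in $(\zeta,\zeta')$. Put $h=c+c'\le v$. By Proposition 2(c),
$$|\mathcal F'|\le(4n^4)^u\binom{2T+h}{h}\le(4n^4)^u\,8^h\left(\frac98\right)^{2T+h}\le(4n^4)^u\,9^v\,2^{T/2}.$$
Together with (5) and $qW\ge\ln n$, this proves the claim. $\square$

**Proof of Theorem 5.** Since $p\le1$, we may assume that $q\le1/2$. Let $X\ne A$ satisfy $q(X)\le q$, and put $W=|S_X|$.

With probability at least $1-4n^{-8}$, independent $q$-random sets of rows and columns span both $A$ and $X$. By Proposition 2(a), these lines must then meet $S_X$. They avoid $S_X$ with probability at least $(1-q)^{2W}\ge e^{-4qW}$. Thus $e^{-4qW}\le4n^{-8}$, which gives $qW\ge\ln n$.

Fix such a $W$. Let $\mathcal B_W$ be the event that some completion $X$ has $q(X)\le q$ and $|S_X|=W$. Draw an independent $p$-random set $\Omega'$, and let $G$ be the symmetric difference of $\Omega$ and $\Omega'$.

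Suppose that $\mathcal B_W$ occurs, and fix a witness $X$. Since $pW\ge C\ln n\ge8$, Chebyshev's inequality gives $|S_X\cap\Omega'|\ge pW/2$ with probability at least $1/2$. Since $\Omega$ avoids $S_X$, the set $G\cap S_X$ then has at least $pW/2$ elements, all of them in $\Omega'$.

On the other hand, given $G$, its elements belong to $\Omega'$ independently with probability $1/2$. Proposition 5 therefore gives
$$\Pr(\mathcal B_W)\le2\sum_{T\ge pW/2}2^{-T/2}\exp\left(C_1(q+q^2\ln n)W\right)\le e^{-pW/8}\le n^{-4}$$
for large $C$. Summing over $W\le n^2$ completes the proof. $\square$

The matrices of Theorem 3 satisfy $q(A)\ln n=O(1)$. Combining Theorems 1, 3 and 5, we obtain the following.

**Corollary 1.** *If $q(A)=O(1/\log n)$, then the SM decoder recovers $A$ at a rate that is within a constant factor of the lower bound in Theorem 1. In particular, it recovers the matrices of Theorem 3 from $O(nr)$ random entries, whereas the RM decoder needs $\Omega(nr\sqrt{\log r})$.*

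## 6 Conclusion

We have shown that the spanning rate governs the number of random entries needed to reconstruct any given matrix. Minimizing the spanning rate attains this number up to a constant when $q(A)=O(1/\log n)$, while minimizing the rank can miss it by an unbounded factor.

Three questions remain. First, we have located the worst-case loss of rank minimization only between $\sqrt{\log n}$ and $\log n$. Second, we do not know whether the term $q^2\ln n$ in Theorem 5 is needed for the SM decoder; Theorem 2 shows that some decoder avoids it. Finally, it would be interesting to know whether the rate $O(q(A))$ can be attained in polynomial time.
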